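\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\rd{{\rm d}}
\def\cP{\mathcal P}
\def\cF{\mathcal F}
\def\cN{\mathcal N}

\begin{document}
\begin{center}
{\bf\Large The Detection Threshold of Distribution Function Tests\\[2mm]
on a Scale Invariant Gaussian Sky}\\[1cm]

\begin{minipage}[t]{12cm}
{\footnotesize
We determine, to leading order, which additive patterns can be detected from the cumulative distribution of the $n$ pixel values of a Gaussian map. The map lives on a sphere or a torus and has unit variance, a scale invariant spectrum and weak independent pixel noise. Define the height of a pattern as the expected maximum, over its support, of the noise plus the absolute amplitude. For every pattern of height below $(1-\eta)\sqrt{2\ln n}$, the law of the whole experimental distribution function changes by $o(1)$ in total variation. Thus no test based on it has asymptotic power beyond its size, even if the spectrum is known. Every pattern of height above $(1+\eta)\sqrt{2\ln n}$ is detected by Meissner's tail sensitive test with exponent proportional to $n$. The critical amplitudes of scattered points, discs and rings are derived.}
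\end{minipage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
\noindent
Many goodness-of-fit tests use the data only through their experimental cumulative distribution function (CDF). Examples are the tests of Kolmogorov, Smirnov and Anderson--Darling, skewness, kurtosis and higher criticism. Motivated by the search for patterns in the microwave background, Meissner \cite{M} added the tail sensitive statistic
\begin{equation}
A^R_{a,n}=-\frac an\sum_{i=1}^n\ln\left(1-F(x_i)^a\right)
\end{equation}
and its mirror image $A^L_{a,n}$, in which $1-F$ replaces $F$. He derived their law for independent data, in particular when $a=\alpha n$, and left open how their power compares with that of other tests.

For independent standard Gaussian noise the benchmark is known. Suppose that a random fraction $n^{-\beta}$ of the observations is raised by $b\sqrt{2\ln n}$. Ingster \cite{I} and Donoho and Jin \cite{DJ} showed that the critical amplitude is
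\begin{equation}\label{dj}
b=\sqrt{\beta-\tfrac12}\quad\left(\tfrac12<\beta\le\tfrac34\right),\qquad
b=1-\sqrt{1-\beta}\quad\left(\tfrac34<\beta<1\right).
\end{equation}
It is attained by higher criticism, and for $\beta\le\frac12$ every $b>0$ is detectable. The largest observation alone needs $b>1-\sqrt{1-\beta}$. So for $\beta<\frac34$ the CDF contains much more information than its extreme end.

The sky is not independent noise. Its idealized spectrum $C_\ell\propto1/(\ell(\ell+1))$ puts the same variance in every octave of scales. CDF tests can still be applied, with thresholds taken from simulations \cite{CJT}, and one wants to know what they can detect. Hall and Jin \cite{HJ1} showed that strong dependence degrades higher criticism relative to the maximum, which is a comparison of two particular statistics. The optimal tests for correlated noise in \cite{HJ2,KG} are found among all tests, for quickly decaying correlations or for equicorrelated groups. Li and Fithian \cite{LF} proved optimality of the maximum for independent noise and random amplitudes with sufficiently heavy tails. We know of no earlier sharp bound on the power of all CDF tests for a scale invariant field.

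We prove that for such a field, apart from a critical case, a pattern can be seen in the CDF if and only if it rises above the largest value of the noise. This holds for every shape of the pattern. Hence Meissner's test with $a=\alpha n$ has the best detection threshold of all CDF tests, for all patterns at once, and the advantage expressed by (\ref{dj}) disappears.

The main step is a coupling. It imitates the effect of the pattern on the CDF by small corrections of the noise, made one scale after another. Each correction is a linearized monotone transport on the line (see \cite{BL}). The auxiliary counting of high points follows the multiscale method of \cite{BDG,D,K}, and the splitting of a set into regular trees is a device of Bourgain (see \cite{KS}).

\section{The result}
Let $\Omega$ be the sphere $S^2$ (then $d=2$) or a torus $\mathbb R^d/\mathbb Z^d$, with the uniform probability measure. Let $e_\nu$ be the real orthonormal basis of spherical harmonics, or of sines and cosines. We write $|\nu|$ for the degree, i.e.\ the multipole $\ell$ or the length of the wave vector. Put $N=n^{1/d}$ and fix a constant $c\ge1$. The pixels $\omega_1,\dots,\omega_n$ have mutual distances at least $1/(cN)$, and every point of $\Omega$ is within $c/N$ of a pixel. The noise is
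\begin{equation}
X(i)=\sum_{|\nu|\le cN}\sqrt{C_\nu}\,g_\nu e_\nu(\omega_i)+W(i),
\end{equation}
where all $g_\nu\sim N(0,1)$ and $W(i)\sim N(0,w)$ are independent. On the sphere $C_\nu$ depends only on $\ell$. On the torus it is the same for the sine and cosine of one wave vector. The $C_\nu$ and $w$ depend on $n$, and we call the noise \emph{scale invariant} if
\begin{gather}
C_\nu\le\frac{(\ln n)^c}{(1+|\nu|)^d},\qquad
C_\nu\ge\frac{(\ln n)^{-c}}{(1+|\nu|)^d}\ \ (|\nu|\le N/c),\qquad w\ge(\ln n)^{-c},\label{s1}\\
w+\sum_\nu C_\nu=1,\qquad\sum_{|\nu|\le N^t}C_\nu\to t\quad(0<t<1).\label{s2}
\end{gather}
Each $X(i)$ then has the standard normal CDF $F=\Phi$, and $w\to0$. One example is $C_\ell\propto1/(\ell(\ell+1))$ for $1\le\ell\le N$, with $C_0=C_1$ and $w=1/\ln n$. Another is $1/f$ noise on a circle, with the same pixel noise.

A \emph{pattern} is a deterministic vector $\theta\in\mathbb R^n$ with nonempty support $S$, depending on $n$ in any way. We define its \emph{height} $M(\theta)$ and the reference level $\lambda$ by
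\begin{equation}
M(\theta)=\E\max_{i\in S}\left(X(i)+|\theta(i)|\right),\qquad\lambda=\sqrt{2\ln n}.
\end{equation}

\begin{theorem}\label{main}
Let the noise be scale invariant and fix $0<\eta<1$.

{\rm(i)} If $M(\theta)\le(1-\eta)\lambda$, then the total variation distance between the laws of the experimental CDFs of $X+\theta$ and of $X$ tends to $0$.

{\rm(ii)} Fix $\alpha>0$ and $0<\varepsilon<1$, and put $a=\alpha n$. The test which rejects when $A^R_{a,n}+A^L_{a,n}>\pi^2/(3\varepsilon)$ has size at most $\varepsilon$. If $M(\theta)\ge(1+\eta)\lambda$, its power against $X+\theta$ tends to $1$.
\end{theorem}

In (i), the power minus the size of every CDF test tends to $0$. The test may depend on the spectrum, on $\theta$ and on any number of independent simulated maps.

Part (ii) is elementary. Expanding the logarithm gives
$$\E A^R_{a,n}=\E A^L_{a,n}=\sum_{l\ge1}\frac1{l(l+1/a)}\le\frac{\pi^2}6$$
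under the null hypothesis, so Markov's inequality bounds the size. A maximum of jointly Gaussian variables of unit variance has variance at most $1$. Hence the positive or the negative part of $\theta$ has height at least $M(\theta)-2$. By symmetry suppose it is the positive part. With probability tending to $1$, some value of $X+\theta$ then exceeds $x=(1+\eta/2)\lambda$. In that case
$$A^R_{a,n}\ge-\alpha\ln\big(a(1-\Phi(x))\big)\ge\alpha(\eta\ln n-\ln\alpha)\to\infty .$$
The next three sections prove (i).

\section{Properties of the noise}
We write $A\lesssim B$ for $A\le n^{o(1)}B$, where the $o(1)$ is deterministic and uniform in the pixel and in any real argument $x$. ``With high probability'' (w.h.p.) means with probability tending to $1$. The density of $N(0,v)$ is $\phi_v$.

A polynomial of degree $\Lambda\ge1$ is a combination of the $e_\nu$ with $|\nu|\le\Lambda$. We use three classical facts about such polynomials $P$ \cite{DX,FM}.
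\begin{itemize}
\item Bernstein: $\|P\|_{C^r}\le c_r\Lambda^r\|P\|_\infty$.
\item Jackson: every $g\in C^r(\Omega)$ is uniformly within $c_r\Lambda^{-r}\|g\|_{C^r}$ of some $P$.
\item Marcinkiewicz--Zygmund: for a constant $c'$ we have $\sum_iP(\omega_i)^2\le c'n\int P^2$ if $\Lambda\le cN$, and $n\int P^2\le c'\sum_iP(\omega_i)^2$ if $\Lambda\le N/c'$.
\end{itemize}

Fix an integer $K\ge4$ and put
$$L=n^{1/K},\qquad t_j=j/K,\qquad m_j=nL^{-j}\qquad(0\le j\le K).$$
Write $X=Z_1+\dots+Z_K+W$ with independent Gaussian polynomials $Z_j$, chosen so that $X_j=Z_1+\dots+Z_j$ has spectrum $(C_\nu-L^{-j})_+$ for $1\le j<K$ and $C_\nu$ for $j=K$. Set $X_0=0$ and let $\cF_j$ be generated by $Z_1,\dots,Z_j$. For $1\le j<K$ the degree of $X_j$ is at most $N^{t_j}(\ln n)^{O(1)}$. The variances $\tau_j$ of $X_j$ and $v_j$ of $Z_j$ are constant on $\Omega$, and (\ref{s1}), (\ref{s2}) give
$$\tau_j\to t_j,\qquad v_j\to1/K .$$

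\begin{lemma}\label{dec}
For bounded functions $g_i$ we have
$${\rm Var}\sum_ig_i(Z_j(i))\lesssim m_{j-1}\sum_i\E\,g_i(Z_j(i))^2 .$$
If the $g_i$ are indicators and their sum has mean $\mu$, then the sum is at most $\mu/2$ with probability at most $\exp(-n^{-o(1)}\mu/m_{j-1})$.
\end{lemma}

\begin{proof}
The spectrum of $Z_j$ is $\lesssim L^{1-j}$. By the Marcinkiewicz--Zygmund inequality, the correlation matrix of $(Z_j(i))_i$ has norm $p\lesssim m_{j-1}$. For a centred Gaussian vector whose correlation matrix has norm at most $p$, Theorem 1 of \cite{CDP} states that
$$\E\prod_i\psi_i(Z_j(i))\le\prod_i\left(\E\,\psi_i(Z_j(i))^p\right)^{1/p}\qquad(\psi_i\ge0).$$
Take $\psi_i=e^{sg_i}$. The terms of order $s^2$ in the logarithms give the first claim. The choice $s=-1/p$ and Markov's inequality give the bound $e^{-\mu/(8p)}$ for the second.
\end{proof}

Bernstein's inequality and a union bound over a net of $O(n)$ points show that w.h.p.
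\begin{equation}\label{sup}
\sup_\Omega|Z_j|\le2\lambda\qquad(1\le j\le K).
\end{equation}
Choose nested partitions $\cP_0,\dots,\cP_K$ of the pixels into \emph{cells}. The partition $\cP_0$ has one cell and $\cP_K$ consists of single pixels. For $0<j<K$ use dyadic cubes of diameter comparable to $N^{-t_j}(\ln n)^{-c_1}$; on the sphere, project dyadic squares from the faces of a cube. Every cell of $\cP_j$ has $m_jn^{o(1)}$ pixels. For a large enough constant $c_1$, (\ref{sup}) and Bernstein's inequality imply that
\begin{equation}\label{flat}
\mbox{each of $Z_1,\dots,Z_j$ varies by at most $1$ on each cell of $\cP_j$.}
\end{equation}
A cell is \emph{occupied} by a set of pixels if it meets that set. The \emph{children} of a cell of $\cP_{j-1}$ are its subcells in $\cP_j$.

\begin{lemma}\label{grow}
Fix $\gamma_1,\dots,\gamma_K\in[0,1]$ and real $y_1,\dots,y_K$, and put
\begin{equation}\label{H}
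H_j=\frac1K\sum_{l\le j}(\gamma_l-y_l^2).
\end{equation}
Let $S'$ be a nonempty set of pixels for which every occupied cell of $\cP_{j-1}$ has at least $L^{\gamma_j-o(1)}$ occupied children, $1\le j\le K$.

{\rm(a)} Suppose that $H_j\ge2/K$ whenever $y_j\ne0$. Then w.h.p., for each $j$, there are at least $n^{H_j-o(1)}$ occupied cells of $\cP_j$ on which $X_j/\lambda=\frac1K\sum_{l\le j}y_l+o(1)$.

{\rm(b)} Suppose that all $y_j\ge0$ and all $H_j\ge-\kappa$, where $\kappa\ge0$. Then w.h.p.
$$\max_{S'}X/\lambda\ge\frac1K\sum_{l\le K}y_l-\sqrt{\kappa+2/K}-o(1).$$
\end{lemma}

\begin{proof}
(a) The cell of $\cP_0$ survives. The candidates in $\cP_j$ are the occupied children of the survivors in $\cP_{j-1}$. A candidate survives if it contains a pixel with $|Z_j-y_j\lambda/K|\le\ln\ln n$. Condition on $\cF_{j-1}$, and suppose that there are at least $n^{H_{j-1}-o(1)}$ survivors in $\cP_{j-1}$.

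If $y_j=0$, each candidate survives with probability $1-o(1)$, so w.h.p.\ at least half of them do. If $y_j\ne0$, the mean number of suitable pixels in the candidates is at least $m_jn^{H_j-o(1)}\ge Lm_{j-1}n^{-o(1)}$. By Lemma~\ref{dec}, w.h.p.\ at least half of this number occur. They lie in at least $n^{H_j-o(1)}$ cells. Induction and (\ref{flat}) give (a).

(b) Decrease $y_1^2,y_2^2,\dots$ towards zero, in this order, until $\frac1K\sum y_l^2$ has dropped by $\kappa+2/K$ or has become zero. The new numbers $\tilde y_l\ge0$ satisfy the assumption of (a). Since $y_l-\tilde y_l\le(y_l^2-\tilde y_l^2)^{1/2}$, the Cauchy--Schwarz inequality gives $\frac1K\sum(y_l-\tilde y_l)\le\sqrt{\kappa+2/K}$. Apply (a) with $j=K$, and note that $\max|W|=o(\lambda)$ w.h.p.
\end{proof}

The conditional density of the values of $X_j$, given $\cF_{j-1}$, is
$$f_j(x)=\sum_i\phi_{v_j}(x-X_{j-1}(i)).$$
We add $m_j$, roughly the size of one cell, to this density and to its mean:
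$$q_j=f_j+m_j,\qquad p_j=n\phi_{\tau_j}+m_j\quad(j\ge1),\qquad p_0=n .$$
Note that
\begin{equation}\label{conv}
\phi_{v_j}*p_{j-1}\le Lp_j .
\end{equation}

\begin{lemma}\label{back}
W.h.p.\ $q_j(x)\ge L^{-17}p_j(x)$ for all real $x$ and $1\le j\le K$.
\end{lemma}

\begin{proof}
By symmetry consider $x=\xi\lambda\ge0$. If $j\le3$ or $\xi>t_j$, then $p_j(x)\lesssim L^3m_j$ and we are done. Otherwise put $\xi'=\lfloor K\xi-3\rfloor_+/K$ and $s=\xi'/t_{j-3}$. Then $0\le s\le\xi/t_j\le1$, and $s$ takes finitely many values. Apply Lemma~\ref{grow}(a) to the set of all pixels, with $\gamma_l=1$, $y_1=y_2=0$ and $y_l=s$ for $l\ge3$. It gives at least
$$n^{1-s^2t_{j-3}-o(1)}\ge n^{1-\xi^2/t_j-o(1)}$$
pixels with $X_{j-1}=(\xi'+o(1))\lambda$. Since $|\xi-\xi'|\le4/K$, each contributes at least $L^{-16}n^{-o(1)}$ to $f_j(x)$.
\end{proof}

\section{Properties of a low pattern}
In this section and the next we assume $M(\theta)\le(1-\eta)\lambda$. In particular $|\theta(i)|\le\lambda$. We put $\kappa=\eta^2/8$ and fix $K\ge60/\kappa$. The assumption concerns only the top of the pattern. We show that it makes the pattern a small minority at every value and at every scale. Let
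$$\cN_j(x)=\#\{i\in S:\ |X_j(i)|+|\theta(i)|+1\ge|x|\}.$$

\begin{lemma}\label{thin}
W.h.p.\ $\cN_j(x)\lesssim n^{-\kappa}p_j(x)$ for all real $x$ and $0\le j\le K$.
\end{lemma}

\begin{proof}
The case $j=0$ follows from the case $j=1$, $x=0$. So let $j\ge1$.

\emph{Regular pieces.} Call a set regular if, for each $l$, all occupied cells of $\cP_{l-1}$ have between $L^{\gamma_l}$ and $2L^{\gamma_l}$ occupied children, for some $\gamma_l\ge0$. Necessarily $\gamma_l\le1+o(1)$. Every set has a regular subset containing a fraction at least $(1+\log_2n)^{-K}$ of its pixels. Indeed, for $l=K,\dots,1$ in turn, classify the occupied cells of $\cP_{l-1}$ by the dyadic range of their number of occupied children, and keep the class with the most pixels. Repeating this on the remainder, we split $S$ into $(\ln n)^{O(1)}$ regular pieces. By first splitting according to amplitude we may assume that $|\theta|=b\lambda+O(1)$ on each piece, with $b\in[0,1]$ depending on the piece.

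\emph{Types.} Let $z\in\mathbb Z^j$ with all $|z_l|\le2\lambda+1$, and put $y_l=K|z_l|/\lambda$. A cell of $\cP_j$ has \emph{type} $z$ if $|Z_l-z_l|\le2$ on it for all $l\le j$. Uniformly in $z$,
\begin{equation}\label{type}
\Pr(\mbox{a given cell has type }z)\lesssim n^{-\frac1K\sum_{l\le j}y_l^2}.
\end{equation}
There are $(\ln n)^{O(1)}$ pieces and types. By Markov's inequality, w.h.p.\ every piece occupies at most $n^{H_j+o(1)}$ cells of each type, at each level $j$, with $H_j$ as in (\ref{H}).

Assign to each pixel the vector $z$ obtained by rounding its values $Z_1,\dots,Z_j$. By (\ref{sup}) and (\ref{flat}), its cell in $\cP_l$ has type $(z_1,\dots,z_l)$ for every $l\le j$. Thus a vector $z$ that occurs in a piece satisfies $H_l\ge-o(1)$ for all $l\le j$. It is assigned to at most $n^{h+o(1)}$ pixels of the piece, and on these $|X_j|+|\theta|+1\le(\xi+o(1))\lambda$, where
$$h=H_j+\frac1K\sum_{l>j}\gamma_l,\qquad\xi=b+\frac1K\sum_{l\le j}y_l .$$
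Write $t=t_j$. It is enough to prove, uniformly over the pieces and the vectors with $H_1,\dots,H_j\ge-o(1)$, the deterministic inequality
\begin{equation}\label{key}
h\le\max(1-\xi^2/t,\ 1-t)-\kappa+o(1).
\end{equation}
Take any sequence of such pieces and vectors, and pass to a subsequence on which $b,\gamma_l,y_l$ converge. We work with the limits, for which $\gamma_l\le1$ and $H_1,\dots,H_j\ge0$. We may assume $h\ge1-t-\kappa$.

\emph{Trading the number of pixels for height.} Put $\sigma=(h-1+t)_+$, so that $\sigma\le H_j$. With $H_0=0$ define
$$\sigma_l=\min(\sigma,H_l,\dots,H_j),\qquad\rho_l=K(\sigma_l-\sigma_{l-1}).$$
The $\sigma_l$ increase from $\sigma_0=0$ to $\sigma_j=\sigma$. If $\rho_l>0$, then $\sigma_{l-1}=H_{l-1}$, so $\rho_l\le\gamma_l-y_l^2\le1-y_l^2$. Set
$$y_l'=\sqrt{y_l^2+\rho_l}\quad(l\le j),\qquad y_l'=1\quad(l>j).$$
The sums (\ref{H}) for $y'$ equal $H_l-\sigma_l\ge0$ for $l\le j$. After that they decrease to $h-1+t-\sigma\ge-\kappa$. So Lemma~\ref{grow}(b) applies to $y'$.

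The function $\sqrt{y^2+\rho}-y$ decreases in $y$, hence $y_l'-y_l\ge1-\sqrt{1-\rho_l}$ for $l\le j$. By the Cauchy--Schwarz inequality,
$$b+\frac1K\sum_{l\le K}y_l'\ \ge\ \xi+1-\sqrt{t(t-\sigma)}\ \ge\ \xi+1-\sqrt{t(1-h)} .$$
On the other hand $\max_S(X+|\theta|)\le(1-\eta+o(1))\lambda$ w.h.p., and $\sqrt{\kappa+2/K}\le\eta/2$. Lemma~\ref{grow}(b) therefore gives $\sqrt{t(1-h)}\ge\xi+\eta/2$. Thus $h\le1-\xi^2/t-\eta^2/4$, which implies (\ref{key}).
\end{proof}

\section{Matching the experimental CDF}
We now prove Theorem~\ref{main}(i). We construct a random vector $u$ such that $X+u$ has almost the law of $X$, while its CDF has almost the law of the CDF of $X+\theta$.

Put $\delta=n^{-\kappa/2}$, so that $L^{30}\delta\le1$. Let $G_j$ be the event that
$$q_l\ge L^{-17}p_l\quad\mbox{and}\quad\cN_{l-1}\le L\delta^2p_{l-1}\quad\mbox{on $\mathbb R$, for all }1\le l\le j .$$
It belongs to $\cF_{j-1}$, and $\Pr(G_K)\to1$ by Lemmas~\ref{back} and \ref{thin}. Starting from $u_0=0$, define recursively
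\begin{gather*}
\Delta_j(x)=\#\{i:X_j(i)+u_j(i)\le x\}-\#\{i:X_j(i)+\theta(i)\le x\},\\
D_j=\phi_{v_j}*\Delta_{j-1},\qquad U_j={\bf 1}_{G_j}\frac{D_j}{q_j}\quad(j<K),\qquad U_K=0,\\
u_j(i)=u_{j-1}(i)+U_j(X_j(i)),
\end{gather*}
and put $u=u_K$. The function $U_j$ is $\cF_{j-1}$-measurable. It is chosen to cancel the discrepancy $D_j$ that is expected after the next layer is added.

\medskip\noindent{\bf Step 1: the corrections are small.}
For a smooth function $g$ let
$$g^*(x)=\sup_{|s|\le1/\ln n}\big(|g|+|g'|\big)(x+s).$$
For $v\le1$ bounded away from zero we have $\phi_v^*(x)\lesssim\phi_v(x)+n^{-10}e^{-|x|}$, as one sees by treating $|x|\le\ln n$ and $|x|>\ln n$ separately. Every fixed derivative of $\phi_v$ obeys the same bound. Put $\bar D_j=\phi_{v_j}*|\Delta_{j-1}|+n^{-9}$. Since $q_j\ge1$ and $|\Delta_{j-1}|\le n$, we obtain, for every fixed $r$,
\begin{equation}\label{reg}
\begin{gathered}
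\sum_i\phi_{v_j}^*(x-X_{j-1}(i))\lesssim q_j(x),\qquad q_j^*+|q_j^{(r)}|\lesssim q_j,\\
U_j^*\lesssim\bar D_j/q_j,\qquad|U_j^{(r)}|\lesssim n .
\end{gathered}
\end{equation}
Suppose that $\|u_{j-1}\|_\infty\le\delta$. Then
$$|\Delta_{j-1}(x)|\le\#\{i:|X_{j-1}(i)-x|\le\|u_{j-1}\|_\infty\}+\cN_{j-1}(x).$$
Convolving and using (\ref{conv}), we find on $G_j$ that
\begin{equation}\label{Dsup}
\bar D_j\lesssim\|u_{j-1}\|_\infty\,q_j+L^2\delta^2p_j .
\end{equation}
Hence $\|U_j^*\|_\infty\lesssim\|u_{j-1}\|_\infty+L^{19}\delta^2$, and this is trivially true off $G_j$. By induction over the $K$ levels, $\|U_j^*\|_\infty\lesssim L^{19}\delta^2$. So for large $n$ we always have
\begin{equation}\label{small}
\|U_j^*\|_\infty\le\delta/K,\qquad\|u_j\|_\infty\le j\delta/K .
\end{equation}

\medskip\noindent{\bf Step 2: the discrepancy is small.}
We claim that for all $x$
\begin{align}
\E[\bar D_j(x)^2;G_j]&\lesssim L^3\delta\,m_jp_j(x)&&(1\le j\le K),\label{I}\\
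\E[\Delta_j(x)^2;G_j]&\lesssim L\delta\,m_jp_j(x)&&(1\le j<K).\label{II}
\end{align}
For $j=1$, (\ref{I}) follows from (\ref{Dsup}) and $p_1\lesssim Lm_1$. By Jensen's inequality and (\ref{conv}), (\ref{II}) for $j$ implies (\ref{I}) for $j+1$. It remains to deduce (\ref{II}) from (\ref{I}). We condition on $\cF_{j-1}$ and work on $G_j$.

First consider the mean. By (\ref{small}) the map $s\mapsto s+U_j(s)$ is an increasing bijection. Let $x_i$ solve $x_i+U_j(x_i)=x-u_{j-1}(i)$. Then $X_j(i)+u_j(i)\le x$ is equivalent to $X_j(i)\le x_i$. The mean value theorem gives
$$\E[\Delta_j(x)\mid\cF_{j-1}]=D_j(x)-\sum_iU_j(x_i)\,\phi_{v_j}(x_i'-X_{j-1}(i)),$$
with $x_i$ and $x_i'$ within $\delta$ of $x$. By (\ref{reg}), replacing both by $x$ causes an error $\lesssim\delta U_j^*(x)q_j(x)\lesssim\delta\bar D_j(x)$. What remains is $D_j-U_jf_j=m_jU_j$. Therefore
\begin{equation}\label{mean}
\big|\E[\Delta_j(x)\mid\cF_{j-1}]\big|\lesssim\delta m_j+\delta\bar D_j(x).
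\end{equation}

Next consider the variance. Pixel $i$ contributes to $\Delta_j(x)$ a function of $Z_j(i)$ alone, with values in $\{0,\pm1\}$. The contribution vanishes unless $|X_j(i)-x|\le\max(\delta,|\theta(i)|)$. Lemma~\ref{dec} gives
\begin{equation}\label{var}
\begin{split}
{\rm Var}(\Delta_j(x)\mid\cF_{j-1})&\lesssim m_{j-1}\big(\delta q_j(x)+\phi_{v_j}*\cN_{j-1}(x)\big)\\
&\le Lm_j\big(\delta q_j(x)+L^2\delta^2p_j(x)\big).
\end{split}
\end{equation}
Since $\E q_j=p_j\ge m_j$, the bounds (\ref{I}), (\ref{mean}) and (\ref{var}) imply (\ref{II}).

For $j=K$ the bound (\ref{var}) still holds, and the conditional mean is $D_K$. As $m_K=1$, we get
\begin{equation}\label{last}
\E[\Delta_K(x)^2;G_K]\lesssim L^3\delta\,p_K(x).
\end{equation}

\medskip\noindent{\bf Step 3: $X+u$ has almost the law of $X$.}
Fix $1\le j<K$. Given $\cF_j$, the vectors $X+u_j$ and $X+u_{j-1}$ are translates of the Gaussian vector $X-X_j$. They differ by the pixel values of the function $g=U_j\circ X_j$ on $\Omega$.

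Work on the event $\sup_\Omega|X_j|\le\ln n$, which holds w.h.p. Bernstein's inequality, the chain rule and (\ref{reg}) give $\|g\|_{C^r}\lesssim nN^{rt_j}$. Take $r=8dK$. By Jackson's theorem there is a polynomial $P$ of degree $N^{t_j+1/(2K)}=o(N)$ with $\|g-P\|_\infty\le n^{-2}$. Up to this degree the spectrum of $X_K-X_j$, which is $\min(C_\nu,L^{-j})$, is at least $L^{-j-1}$.

Shifting a standard Gaussian vector changes its law in total variation by at most the length of the shift. We absorb $P$ in the coefficients of $X_K-X_j$, and $g-P$ in $W$. The square of the conditional total variation distance is then at most
$$L^{j+1}\int P^2+\frac{n^{-3}}w\ \lesssim\ \frac L{m_j}\sum_iU_j(X_j(i))^2+\frac1n ,$$
where we used the Marcinkiewicz--Zygmund inequality. By (\ref{I}),
\begin{align*}
\E\sum_iU_j(X_j(i))^2\,{\bf 1}_{|X_j(i)|\le\ln n}
&=\E\int_{-\ln n}^{\ln n}U_j^2f_j\,\rd x\\
&\le L^{17}\int_{-\ln n}^{\ln n}\frac{\E[\bar D_j^2;G_j]}{p_j}\,\rd x\ \lesssim\ L^{20}\delta\,m_j .
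\end{align*}
Since $L^{21}\delta\le L^{-9}$, the conditional distance tends to $0$ in probability. Average over $\cF_j$ and sum over $j$. The total variation distance between the laws of $X+u$ and $X$ tends to $0$.

\medskip\noindent{\bf Step 4: the pixel noise hides the remaining discrepancy.}
Let $V_1\le\dots\le V_n$ be the ordered values of $X_K+u$, and $V_1'\le\dots\le V_n'$ those of $X_K+\theta$. The $W(i)$ are independent and identically distributed. So, given $\cF_K$, the CDFs of $X+u$ and $X+\theta$ are distributed as those of $V+W$ and $V'+W$. It is therefore enough to prove that
\begin{equation}\label{goal}
\frac1w\sum_i(V_i-V_i')^2\to0\quad\mbox{in probability.}
\end{equation}

We first bound the gaps between the $V_i'$. W.h.p.\ the following holds for every $x$ with $p_K(x)\ge L^{20}$:
\begin{equation}\label{gap}
\begin{gathered}
\mbox{every open interval of length $L^{20}/p_K(x)$ in $[x-1,x+1]$}\\
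\mbox{contains some $X_K(i)$ with $i\notin S$.}
\end{gathered}
\end{equation}
To see this, condition on $\cF_{K-1}$ and work on $G_K$. Since $\phi_{v_K}(x)\lesssim\int_{-1}^1\phi_{v_K}(x+s)\,\rd s$, the pixels of $S$ contribute $\lesssim\phi_{v_K}*\cN_{K-1}\le L^2\delta^2p_K$ to $f_K$. Also $p_K$ varies by a factor $n^{o(1)}$ over unit distances. Hence on $[x-1,x+1]$ the other pixels have total conditional density at least $n^{-o(1)}L^{-17}p_K(x)$. Each interval in (\ref{gap}) contains one of at least half its length with endpoints in $n^{-2}\mathbb Z\cap[-\ln n,\ln n]$. The mean count in that smaller interval is at least $n^{-o(1)}L^3$. By Lemma~\ref{dec} it is empty with probability at most $e^{-L}$. A union bound proves (\ref{gap}).

Now use the identity
$$\sum_i(V_i-V_i')^2=2\int\sum_i|x-V_i'|\;{\bf 1}\{x\mbox{ lies between $V_i$ and $V_i'$}\}\,\rd x .$$
For almost every $x$ the inner sum has $k=|\Delta_K(x)|$ terms. The corresponding $V_i'$ are the $k$ nearest to $x$ on one side. If $0<kL^{20}/p_K(x)\le1$, then by (\ref{gap}) they are within $kL^{20}/p_K(x)$ of $x$. If $kL^{20}/p_K(x)>1$, we use the fact that w.h.p.\ all $V_i,V_i'$ lie in $[-\ln n,\ln n]$. Together these give, w.h.p.,
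$$\sum_i(V_i-V_i')^2\le4L^{20}\ln n\int_{-\ln n}^{\ln n}\frac{\Delta_K(x)^2}{p_K(x)}\,\rd x .$$
By (\ref{last}), the expectation of the right side on $G_K$ is $\lesssim L^{23}\delta\le L^{-7}$. Since $w\ge(\ln n)^{-c}$, this proves (\ref{goal}). With Step 3, the proof of Theorem~\ref{main} is complete.\hfill$\square$

\section{The case of scattered points, discs and rings}
The height can be calculated for many shapes. Let $B$ be continuous on $[0,1]$ with $B(0)=0$. We say that $S$ has \emph{profile} $B$ if $|S|=n^{B(1)+o(1)}$ and, for each $t\in[0,1]$,
\begin{itemize}
\item $S$ can be covered by $n^{B(t)+o(1)}$ balls of radius $N^{-t}$;
\item every ball of this radius contains at most $n^{B(1)-B(t)+o(1)}$ pixels of $S$.
\end{itemize}
Let $\hat B$ be the greatest convex function below $B$. The integral in the next theorem is the analogue of the ground state formula for Derrida's generalized random energy model \cite{BK}.

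\begin{theorem}
Let the noise be scale invariant, let $S$ have profile $B$, and let $|\theta|=b\lambda$ on $S$, with $b>0$ fixed. Put
\begin{equation}
b^*=1-\int_0^1\sqrt{\hat B'(t)}\,\rd t .
\end{equation}
The conclusion of Theorem~\ref{main}{\rm(i)} holds if $b<b^*$, and that of Theorem~\ref{main}{\rm(ii)} holds if $b>b^*$.
\end{theorem}

\begin{proof}
The maximum has variance at most $1$, so it suffices to show that $\max_SX/\lambda\to1-b^*$ in probability. Fix $K$.

As in Lemma~\ref{thin}, $S$ has a regular subset with $n^{B(1)-o(1)}$ pixels. By the definition of the profile, this subset occupies $n^{B(t_j)+o(1)}$ cells of $\cP_j$. Its exponents therefore tend to $\gamma_j=K(B(t_j)-B(t_{j-1}))\in[0,1]$. As $K$ is arbitrary, $B$ is nondecreasing and $1$-Lipschitz. Take $y_j^2=K(\hat B(t_j)-\hat B(t_{j-1}))$, so that $H_j=B(t_j)-\hat B(t_j)\ge0$. Lemma~\ref{grow}(b) and Jensen's inequality give $\max_SX/\lambda\ge1-b^*-\sqrt{2/K}-o(1)$ w.h.p.

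For the upper bound, associate with a pixel $i\in S$ the step function $y(t)=K|Z_l(i)|/\lambda$, $t_{l-1}<t\le t_l$. By (\ref{flat}) and (\ref{type}), w.h.p.\ all these functions satisfy $\int_0^{t_l}y^2\le B(t_l)+o(1)$ for all $l$. Hence $\int_0^ty^2\le B(t)+2/K$ for all $t$. Fix $\epsilon>0$ and put $g=(\hat B'+\epsilon)^{1/2}$. This function is nondecreasing and grows only where $B=\hat B$, and $B(1)=\hat B(1)$. Integration by parts gives $\int_0^1(y^2-\hat B')/g\le2/(K\sqrt\epsilon)$. Thus
$$\frac{X_K(i)}\lambda\le\int_0^1y\le\frac12\int_0^1\left(\frac{y^2}g+g\right)\le\int_0^1g+\frac1{K\sqrt\epsilon}.$$
Since $\max|W|=o(\lambda)$ w.h.p., it remains to let $K\to\infty$ and then $\epsilon\to0$.
\end{proof}

\emph{Scattered points.} Put each pixel in $S$ with probability $n^{-\beta}$, $0<\beta<1$, independently of the others and of the noise. By the binomial Chernoff bound, the profile is almost surely $B(t)=\min(t,1-\beta)$. Then $\hat B(t)=(1-\beta)t$ and
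\begin{equation}
b^*=1-\sqrt{1-\beta}.
\end{equation}
For $\frac12<\beta<\frac34$ this is strictly larger than (\ref{dj}). It is positive even for $\beta\le\frac12$. For instance, $n^{0.9}$ scattered pixels can each be raised by $0.05\sqrt{2\ln n}$ standard deviations, and asymptotically no CDF test will notice.

\emph{Discs.} A ball of radius $N^{-s}$, $0<s<1$, has $B(t)=(t-s)_+$, so $b^*=s$.

\emph{Rings.} On the sphere take a ring of radius $N^{-s}$ and width $N^{-s'}$, where $0\le s<s'<1$. The slope of $B$ is $0$, $\frac12$ and $1$ on the three intervals separated by $s$ and $s'$. Hence
\begin{equation}
b^*=s'-\frac{s'-s}{\sqrt2}.
\end{equation}

\section{Conclusions}
For scale invariant Gaussian noise, the whole experimental CDF detects additive patterns at the same leading order threshold as its extreme values. Meissner's test with $a=\alpha n$ attains this threshold without knowing the shape of the pattern. The critical case $M(\theta)\sim\sqrt{2\ln n}$ is not decided here.

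The limitation applies to the CDF of the pixel values themselves. It does not cover statistics computed after spatial filtering, such as the ring averages of \cite{MNR}. Filtering can do much better: differences of neighbouring pixels have variance $o(1)$, so they reveal an isolated point of amplitude $b\sqrt{2\ln n}$ for every fixed $b>0$. Below the threshold, any successful test must use the positions of the pixels.

\end{document}
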